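# Estimation and inference for monotone slopes in functional single-index models without smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract** Estimating the slopes of a functional single-index model is an ill-posed problem, usually regularized by a smoothing parameter. We show that for a monotone slope, least squares over a fixed bounded class suffices. The curves are fully observed, have sub-exponential projections, and satisfy an ellipticity condition of finite order $2r$, with $r>1/2$. The index is identified and nondegenerate, the link is smooth and unknown, and the errors are homoscedastic and sub-Gaussian. On an interior interval where the monotone slopes have positive continuous derivatives, the estimator converges uniformly at the rate $(\log n/n)^{1/(2r+3)}$ and pointwise at the rate $n^{-1/(2r+3)}$. Both rates match local minimax lower bounds for Gaussian errors. The pointwise limit law is given by a random obstacle problem and is the same as for a known link. It yields asymptotically exact confidence intervals and a conservative simultaneous band whose width has the order of the uniform rate. The proof also gives the conjectured distance between adjacent knots of the least-squares estimator of a $k$-monotone density.

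**Keywords** Single-index models · Functional data analysis · Shape constraints · Inverse problems · Obstacle problem · Confidence bands

## 1 Introduction

Let $Y$ be a scalar response and $X=(X_1,\dots,X_p)^{\mathrm T}$ a vector of random curves in $L^2[0,1]$. The functional single-index model (FSiM) is

$$
Y=g(U)+\varepsilon,\qquad U=\langle\beta,X\rangle=\int_0^1\beta(t)^{\mathrm T}X(t)\,dt, \tag{1}
$$

with unknown link $g$ and slopes $\beta=(\beta_1,\dots,\beta_p)^{\mathrm T}$. Even for a linear link, estimating $\beta$ requires inverting a compact covariance operator (Hall and Horowitz 2007). For an unknown link, Chen et al. (2011) proved a polynomial prediction rate, Jiang et al. (2020) studied spline estimators, and Balasubramanian et al. (2022) obtained $L^2$ rates for Gaussian curves. Confidence bands in the linear case were developed by Imaizumi and Kato (2019), Babii (2020) and Dette and Tang (2021). These procedures use a cut-off or a penalty that must vary suitably with the sample size.

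Ma (2016) sought uniform rates, a pointwise limit law and simultaneous bands for the slopes in (1). To identify the sign of the index, that paper assumes that one slope is nondecreasing, and imposes this on its spline coefficients. The rates stated there do not involve the smoothness of the curves. They rest on a Hessian of order $n/J$ for $J$ coefficients. However, the trace of that matrix is $O(n/J)$, so most of its eigenvalues are $O(n/J^2)$. The three questions therefore need an analysis that accounts for ill-posedness.

In this paper, we answer them for the monotone slopes, using the constraint itself as the regularizer. We drop the splines and minimize the residual sum of squares over all monotone slopes within a fixed bound. Suppose that the curves have degree of ill-posedness $r>1/2$, and that the slopes are strictly increasing near an interior point $t$, in the sense of Conditions (C1)–(C5) below. For a single monotone slope we prove that

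$$
n^{1/(2r+3)}\{\hat\beta_1(t)-\beta_1(t)\}\ \to_d\ \left\{\frac{\sigma^2\beta_1'(t)^{2r+1}}{c(t)}\right\}^{1/(2r+3)}\mathbb Z_r . \tag{2}
$$

Here $\sigma^2$ is the error variance, $c(t)$ measures the local information in the curves, and the law of $\mathbb Z_r$ depends only on $r$. We also obtain the uniform rate, and intervals and bands that need no estimate of $r$, $c$, $\sigma$ or $\beta'$.

Earlier shape-constrained methods for functional regression work with a finite basis (Ghosal et al. 2022; Durbán et al. 2026), as does the monotone instrumental-variable estimator of Chetverikov and Wilhelm (2017). The closest results to (2) come from direct estimation problems. Formally, $r=0$ is monotone estimation (Prakasa Rao 1969), and $r=1$ is estimation of the derivative of a convex function (Groeneboom et al. 2001). An integer $r=k-1$ corresponds to $k$-monotone estimation.

For $k\ge3$, Balabdaoui and Wellner (2007) met the *gap problem* of bounding the distance between knots of the estimator. Their limit theorem is conditional on a conjecture about Hermite interpolation, which Balabdaoui et al. (2013) showed to be false as stated. Functional regression adds a further obstacle. The inverse covariance need not be a differential operator, so there may be no spline structure to use.

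Our argument works for every real $r>1/2$. The optimality conditions form an obstacle problem of order $2r+2$. We show that if its slack function is small on an interval, then it is smaller still, after rescaling, on a subinterval. We iterate this down to the scale of the noise. The inequality adapts the energy method for free boundaries (Bernis 1984; Antontsev et al. 2002). The iteration follows the pattern of large-scale regularity theory (Avellaneda and Lin 1987; Goldman et al. 2021).

Section 2 describes the parameter space and its identification. Section 3 defines the estimator and states the results. Section 4 verifies the conditions in examples, Section 5 treats the gap problem, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Model identifiability

We observe $n$ independent copies $(X^{(i)},Y_i)$ of $(X,Y)$. The first $d$ slopes are nondecreasing, where $1\le d\le p$. The case considered by Ma (2016) is $d=1$.

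Fix $M<\infty$ and an integer $\alpha\ge2$. Let $\mathcal B$ be the set of right-continuous $b:[0,1]\to[-M,M]^p$ whose first $d$ components are nondecreasing and whose other components have total variation at most $M$. Let

$$
\mathcal G=\{f:\ |f(0)|\le M,\ \|f^{(l)}\|_\infty\le M\text{ for }1\le l\le\alpha\},
$$

the last derivative being understood weakly. Let $\mathcal G_0\subset\mathcal G$ be closed under locally uniform convergence. An unknown link corresponds to $\mathcal G_0=\mathcal G$, and a known link to $\mathcal G_0=\{g\}$.

Write $\|b\|_X^2=E\langle b,X\rangle^2$. Let $I$ be a closed interval of positive length, contained in an open interval $I_1$ with $\bar I_1\subset(0,1)$. We assume the following.

**(C1)** $g\in\mathcal G_0$, $\beta\in\mathcal B$, $\|\beta\|_X=1$, and $g(U)$ is not constant. If $f(\langle b,X\rangle)=g(U)$ almost surely for some $(f,b)\in\mathcal G\times\mathcal B$, then $b$ is a multiple of $\beta$.

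**(C2)** For $j\le d$, $\beta_j$ has a continuous positive derivative on $\bar I_1$.

If $b=\lambda\beta$ in (C1), then $M|\lambda|\ge\operatorname{sd}\{g(U)\}>0$, and (C2) forces $\lambda>0$. Thus the normalization identifies $\beta$. Outside $\bar I_1$, the slopes may have jumps and flat parts.

## 3 Estimation

Let $(\tilde g,\tilde b)$ be any measurable minimizer of

$$
\sum_{i=1}^n\{Y_i-f(\langle b,X^{(i)}\rangle)\}^2,\qquad (f,b)\in\mathcal G_0\times\mathcal B. \tag{3}
$$

A minimizer exists by compactness. Put

$$
\hat\lambda=\Big(n^{-1}\sum_i\langle\tilde b,X^{(i)}\rangle^2\Big)^{1/2},\qquad \hat\beta=\tilde b/\hat\lambda,\qquad \hat g(u)=\tilde g(\hat\lambda u).
$$

The bound $M$ does not vary with $n$ and does not enter the limit law.

To state the remaining conditions, let $|\partial|^a$ be the Fourier multiplier $|\xi|^a$ on $\mathbb R$. Let $\|\cdot\|_s$ be the norm of the Sobolev space $H^s(\mathbb R)$, with functions on $[0,1]$ extended by zero. Vectors in $\mathbb R^d$ are padded with zeros when regarded as vectors in $\mathbb R^p$. Fix $\zeta\in C_c^\infty(0,1)$ with $\zeta\ge0$ and $\zeta=1$ near $\bar I_1$.

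**(C3)** For some $r$ with $1/2<r\le\alpha-1/2$, all $b\in L^2$ and all $q\ge2$,

$$
\|\langle b,X\rangle\|_{L^q}\le Cq\|b\|_X,\qquad \|b\|_X\le C\|b\|_{-r}.
$$

**(C4)** There is a continuously differentiable, symmetric, positive definite $d\times d$ matrix function $c$ on $\bar I_1$ with the following property. For all $b\in L^2$ and $\psi\in C_c^\infty(I_1;\mathbb R^d)$, the function $\phi=\zeta|\partial|^{2r}\psi$ satisfies

$$
\big|E\{g'(U)^2\langle b,X\rangle\langle\phi,X\rangle\}-\langle b,c\psi\rangle\big|\le C\|b\|_X\|\psi\|_{r-1},
$$

$$
\|E(\langle\phi,X\rangle\mid U)\|_{L^2}\le C\|\psi\|_{r-1}.
$$

**(C5)** $E(\varepsilon\mid X)=0$, $E(\varepsilon^2\mid X)=\sigma^2>0$ and $E(e^{\varepsilon^2/C}\mid X)\le2$. The index $U$ has a density with finite Fisher information, and for all $b\in L^2$,

$$
E\{g'(U)^2\operatorname{Var}(\langle b,X\rangle\mid U)\}\ge C^{-1}\inf_{\lambda}\|b-\lambda\beta\|_X^2 .
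$$

Condition (C4) is the ellipticity condition. It says that $|\partial|^{2r}$ inverts the weighted covariance operator, up to the factor $c(t)$ and terms of lower order. It also requires $E(X\mid U)$ to be smoother than $X$. When $d<p$, it requires the cross-covariance between the two groups of predictors to be of lower order. Brownian motion has $r=1$, and further examples are given in Section 4.

We begin with a global bound, which is not sharp but is enough for what follows.

**Proposition 1** *Under (C1)–(C5), $\|\hat\beta-\beta\|_0\to_p0$, and for every $\kappa<(2r+1)/(4r+4)$,*

$$
\|\hat\beta-\beta\|_X+\|\hat g(U)-g(U)\|_{L^2}+\|\hat g'(U)-g'(U)\|_{L^2}^2=O_p(n^{-\kappa}).
$$

*Here the norms integrate over a new observation.*

**Theorem 1** *Assume (C1)–(C5), and let $j\le d$.*

(i) $\displaystyle\sup_{t\in I}|\hat\beta_j(t)-\beta_j(t)|=O_p\{(\log n/n)^{1/(2r+3)}\}$.

(ii) *Suppose also that $\varepsilon$ is Gaussian and independent of $X$. For small $\eta>0$, consider the slopes $(\beta+u)/\|\beta+u\|_X$, where only the $j$th component of $u$ is nonzero, $u_j\in C_c^\infty(I_1)$ and $|u_j|+|u_j'|\le\eta$. There is $a>0$ such that the following holds for all large $n$, even if $g$ and the law of $X$ are known. For every estimator, one of these slopes makes its uniform error on $I$ exceed $a(\log n/n)^{1/(2r+3)}$ with probability at least $1/4$. The same holds for the error at a given $t\in I$, with $an^{-1/(2r+3)}$.*

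We next describe the limit law. Fix $t\in I$, and put $c=c(t)$ and $v=(\beta_1'(t),\dots,\beta_d'(t))^{\mathrm T}$. Let $W$ be $d$-dimensional Gaussian white noise on $\mathbb R$, and let $\mathcal D=\partial|\partial|^{2r}$. We seek $B,H:\mathbb R\to\mathbb R^d$ such that

$$
\begin{aligned}
&c\{B(x)-vx\}=\sigma c^{1/2}|\partial|^rW-\mathcal DH\quad\text{as distributions};\\
&B_j\text{ is nondecreasing and right-continuous};\\
&H_j\text{ is continuous},\quad H_j\ge0,\quad \textstyle\int H_j\,dB_j=0;\\
&|H(x)|+|B(x+1)-B(x)|=O(|x|^{1/4})\quad\text{as }|x|\to\infty.
\end{aligned} \tag{4}
$$

For $d=1$ and integer $r$, these relations have the form of the "invelope" conditions of Groeneboom et al. (2001) and Balabdaoui and Wellner (2007).

**Theorem 2** *Assume (C1)–(C5).*

(i) *Almost surely, (4) has a solution, and $B$ is unique. The process $B(x)-vx$ is stationary. Each $B_j(0)$ has a symmetric law without atoms.*

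(ii) *If $t_n\in I$ and $t_n\to t$, then*

$$
n^{1/(2r+3)}\{\hat\beta_j(t_n)-\beta_j(t_n)\}_{j\le d}\ \to_d\ B(0).
$$

(iii) *If $c(t)$ is diagonal, the $B_j(0)$ are independent, and $B_j(0)$ has the law of $\{\sigma^2v_j^{2r+1}/c_{jj}\}^{1/(2r+3)}\mathbb Z_r$. Here $\mathbb Z_r$ denotes $B(0)$ for $d=c=v=\sigma=1$.*

*Remark* The limit does not depend on $\mathcal G_0$. Thus estimating the link has no first-order effect on the slope estimator.

The symmetry in Theorem 2 allows inference by sample splitting, following the convex-hull method of Kuchibhotla et al. (2024). Compute the estimator on $J$ disjoint batches of size $\lfloor n/J\rfloor$, obtaining $\hat\beta^{1},\dots,\hat\beta^{J}$. Let $Q_j^-(t)$ and $Q_j^+(t)$ be the $\lceil J/4\rceil$th smallest and largest of the values $\hat\beta_j^{l}(t)$. Divide $I$ into $n$ equal cells, and let $t^-\le t\le t^+$ be the endpoints of a cell containing $t$.

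**Theorem 3** *Assume (C1)–(C5), and let $j\le d$.*

(i) *For fixed $J$ and $t\in I$,*

$$
P\{\min_l\hat\beta_j^l(t)\le\beta_j(t)\le\max_l\hat\beta_j^l(t)\}\to1-2^{1-J}.
$$

(ii) *For $J=\lceil10\log n\rceil$,*

$$
P\{Q_j^-(t^-)\le\beta_j(t)\le Q_j^+(t^+)\text{ for all }t\in I\}\to1,
$$

*and the maximal width of this band is $O_p\{(\log n/n)^{1/(2r+3)}\}$.*

*Remark* Six batches give limiting pointwise coverage $31/32$. The band is conservative, but its width has the order of the lower bound in Theorem 1(ii). Neither construction involves undersmoothing or bias correction.

## 4 Examples

Suppose first that $X$ is centered Gaussian with injective covariance operator, that $\|b\|_X\le C\|b\|_{-r}$, and that

$$
|\operatorname{Cov}(\langle b,X\rangle,\langle\phi,X\rangle)-\langle b,c_0\psi\rangle|\le C\|b\|_X\|\psi\|_{r-1}, \tag{5}
$$

where $\phi$ is as in (C4) and $c_0$ has the properties required there of $c$. Then all the conditions on the design hold for every nonconstant link and every normalized slope satisfying (C2).

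To see this, take $b=\beta$ in (5). Since $c_0\beta$ is continuously differentiable on $\bar I_1$, we get $\operatorname{Cov}(U,\langle\phi,X\rangle)=O(\|\psi\|_{r-1})$. Regressing $\langle\phi,X\rangle$ on $U$ now gives (C4) with $c=E\{g'(U)^2\}c_0$. Also $\operatorname{Var}(\langle b,X\rangle\mid U)=\inf_\lambda\|b-\lambda\beta\|_X^2$. If $b$ is not a multiple of $\beta$, then $(U,\langle b,X\rangle)$ has full support in $\mathbb R^2$, which gives identification. The link need not be monotone, and $Eg'(U)$ may vanish.

Three families satisfy (5).

1. *Brownian motion and the Brownian bridge* ($r=1$), and *$(r-1)$-fold integrated Brownian motion*. The covariance operator maps $(-\partial^2)^r\psi$ exactly to $\psi$.

2. *Fractional Brownian motion* with Hurst index $r-1/2$. Extend $X$ to the line. Its spectral representation gives (5) without error when $\phi$ is replaced by $|\partial|^{2r}\psi$. The omitted function $(1-\zeta)|\partial|^{2r}\psi$ is bounded by $C\|\psi\|_{-1}(1+|t|)^{-2r-1}$. Its integral against $X$ therefore has standard deviation $O(\|\psi\|_{-1})$.

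3. *Matérn-type curves with varying amplitude*, $X(t)=A(t)Z(t)$. Here $Z$ has independent stationary Gaussian components, with positive continuous spectral density proportional to $(1+\xi^2)^{-r}\{1+O((1+|\xi|)^{-1})\}$. The matrix $A$ is smooth and invertible, and block diagonal for the two groups if $d<p$. Then $\|b\|_X\asymp\|b\|_{-r}$. The commutator of $A$ with $(1-\partial^2)^{-r}$ has order $-2r-1$. This gives (5), with $c_0$ proportional to the leading block of $AA^{\mathrm T}$.

Gaussianity is not required. In the third family, one may take $X=AZ+X_0$ with $(A,X_0)$ random and independent of $Z$. It suffices that $A^{-1}$, $A$, each derivative of $A$, and the $H^{r+1}[0,1]$ norm of $X_0$ have deterministic bounds. The preceding argument then applies conditionally on $(A,X_0)$, and $c$ is proportional to the leading block of $E\{g'(U)^2AA^{\mathrm T}\}$.

## 5 Application

Let $k\ge2$ be an integer. A function $f$ on $(0,\infty)$ is $k$-monotone if $(-1)^lf^{(l)}$ is nonnegative, nonincreasing and convex for $0\le l\le k-2$. Let $P_n$ be the empirical measure of a sample from a square-integrable $k$-monotone density $f_0$. The least-squares estimator $\tilde f$ minimizes $\frac12\int f^2-P_nf$ over square-integrable $k$-monotone functions.

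Balabdaoui and Wellner (2007, 2010) proved the following facts without their conjecture. The estimator is a spline of degree $k-1$. It converges almost surely to $f_0$, uniformly on compact subsets of $(0,\infty)$. Finally,

$$
\tilde H(x)=\int_0^x\frac{(x-u)^{k-1}}{(k-1)!}\{\tilde f(u)\,du-dP_n(u)\} \tag{6}
$$

is nonnegative and vanishes at the knots. Combined with our local analysis, these facts give the gap bound for this estimator.

**Corollary 1** *Suppose that $f_0$ is $k$ times continuously differentiable near $x_0>0$ and that $(-1)^kf_0^{(k)}(x_0)>0$. Then the nearest knots of $\tilde f$ on the two sides of $x_0$ are $O_p(n^{-1/(2k+1)})$ apart, and*

$$
n^{1/(2k+1)}\{\tilde f^{(k-1)}(x_0)-f_0^{(k-1)}(x_0)\}\to_d\{f_0(x_0)|f_0^{(k)}(x_0)|^{2k-1}\}^{1/(2k+1)}\mathbb Z_{k-1}.
$$

## 6 Discussion

Under (C1)–(C5), the monotonicity constraint selects the local resolution that matches the lower bound, at every finite degree of ill-posedness $r>1/2$.

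The results have several limits. The upper bounds and coverage statements are for a fixed model. They do not cover the endpoints, points where a slope has zero derivative, discretely observed curves, or infinitely smooth curves. For slopes with more than one derivative, a smoothed estimator may converge faster.

Problem (3) is convex for a known linear link, but not in general, and we make no claim about its computational cost. Global minimization is used only to bound the prediction error. The theorems hold for any pair in $\mathcal G\times\mathcal B$ that is first-order stationary in $b$ and has $L^2$ prediction error $O_p(n^{-\kappa})$, with $\kappa$ as in (14) below. An asymptotically exact band would need an extreme-value theory for (4), which we leave open.

## Appendix

Write $k=r+1$, $h=n^{-1/(2r+3)}$ and $\mathcal L=|\partial|^{2k}=-\partial\mathcal D$. Put $\gamma=\min(r-1/2,1/2)$ and $\vartheta=2\gamma/3$, so that $H^r$ embeds in the Hölder space $C^\gamma$. Away from the origin, the convolution kernels of $\mathcal L$ and $\mathcal D$ are $O(|x|^{-2k-1})$ and $O(|x|^{-2k})$. They vanish there if $r$ is an integer.

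For a vector, $|\cdot|$ is the sum of the absolute values of its entries. We write $\mathcal F$ for the Fourier transform and $\mathbb G_n=\sqrt n(P_n-P)$. Cutoff functions are smooth and take values in $[0,1]$.

*Proof of Proposition 1* Choose $0<s<r-1/2$ with $\kappa<(1+s)/(2s+3)$. For functions supported in $[0,1]$, the embedding $H^{-s}\to H^{-r}$ is Hilbert–Schmidt. Summing the squared projections of $X$ over an orthonormal basis and using (C3) gives a variable $F$ with

$$
|\langle b,X\rangle|\le F\|b\|_{-s},\qquad \|F\|_{L^q}\le Cq .
$$

For $\theta=(f,b)$, put $\mu_\theta=f(\langle b,X\rangle)$, and let $\mu=g(U)$. Give $\mathcal G\times\mathcal B$ the metric

$$
\rho(\theta_1,\theta_2)=\sup_u\frac{|f_1(u)-f_2(u)|}{(1+|u|)^{2\alpha+2}}+\|b_1-b_2\|_{-s}.
$$

Then $|\mu_{\theta_1}-\mu_{\theta_2}|\le C(1+F)^{2\alpha+2}\rho(\theta_1,\theta_2)$. Covering the links on each unit interval gives entropy $O(\eta^{-1/\alpha})$ at radius $\eta$. A ball of functions of bounded variation has entropy $O(\eta^{-1/(1+s)})$ in $H^{-s}$, for $s\ge0$ (Edmunds and Triebel 1996, Sect. 3.3). Since $\alpha>1+s$, the total entropy is $O(\eta^{-1/(1+s)})$.

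The same bound holds in the empirical norm, with probability tending to one. For least squares with sub-Gaussian errors, this entropy gives empirical prediction error $O_p(\eta_n)$, where $\eta_n=n^{-(1+s)/(2s+3)}$ (van de Geer 2000, Theorem 9.1).

Put $\delta_n=n^{-\kappa}$, and take an $\eta_n$-net, whose log-cardinality is $O(n\eta_n^2)$. For $V=(\mu_\theta-\mu)^2$, Hölder's inequality gives $EV^2\le C_a(EV)^{1-a}$ for every $a\in(0,1)$. If $EV\ge\delta_n^2$, the lower-tail inequality for nonnegative variables yields

$$
P(P_nV\le EV/2)\le\exp\{-n(EV)^2/(8EV^2)\}\le\exp(-n\delta_n^{2+2a}/C).
$$

For small $a$, a union bound over the net shows that the population prediction error is $O_p(\delta_n)$.

The set $\mathcal G\times\mathcal B$ is compact for locally uniform convergence of links and $L^2$ convergence of slopes. By Section 2, $\tilde b$ approaches the set $\{\lambda\beta:C^{-1}\le\lambda\le C\}$. The empirical second-moment operator of $X$ has error $O_p(n^{-1/2})$. Hence $\Delta=\hat\beta-\beta$ satisfies $\|\Delta\|_0\to_p0$, and $\|\hat\beta\|_X^2=1+O_p(n^{-1/2})$. With probability tending to one, $\hat\theta=(\hat g,\hat\beta)$ belongs to the set $\Theta$ obtained from $\mathcal G\times\mathcal B$ by enlarging $M$ by a fixed factor.

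Let $w=\hat g-g$, and let $\pi$ be the density of $U$. Since $w'$ and $w''$ are bounded, integration by parts and (C5) give

$$
\|w'(U)\|_{L^2}^2=-\int ww''\pi-\int ww'\pi'\le C\|w(U)\|_{L^2}. \tag{7}
$$

Also $\|w(U)\|_{L^2}\le O_p(\delta_n)+C\|\Delta\|_X=o_p(1)$. Taylor's formula gives

$$
\mu_{\hat\theta}-\mu=w(U)+g'(U)\langle\Delta,X\rangle+O\{|w'(U)\langle\Delta,X\rangle|+\langle\Delta,X\rangle^2\}. \tag{8}
$$

By (7) and (C3), the remainder has $L^2$ norm $o_p(\|\Delta\|_X)$. Taking conditional variances given $U$ and using (C5), we find $\lambda$ with

$$
\|\Delta-\lambda\beta\|_X=O_p(\delta_n)+o_p(\|\Delta\|_X).
$$

The normalization gives $2E(U\langle\Delta,X\rangle)+\|\Delta\|_X^2=O_p(n^{-1/2})$, so $|\lambda|$ satisfies the same bound. Thus $\|\Delta\|_X=O_p(\delta_n)$, and the bounds for $w$ and $w'$ follow. □

**Lemma 1** (i) *There is a function $e$ supported in $[-1/2,1/2]$, with $\mathcal Fe$ bounded and $\mathcal Fe(\xi)\sim|\xi|^{-2k}$ at infinity, such that*

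$$
H=e*\mathcal LH-e_1*H
$$

*for every continuous $H=O(|x|^{1/4})$. Here $e_1$ is smooth, and it and all its derivatives are $O\{(1+|x|)^{-2k-1}\}$.*

(ii) *Let $A$ be a constant positive definite matrix, $\chi$ a compactly supported cutoff, and $\chi_R=\chi(\cdot/R)$ with $R\ge1$. For $V\in H^k$,*

$$
\langle A\mathcal LV,\chi_R^2V\rangle\ge\|A^{1/2}|\partial|^k(\chi_RV)\|_0^2-CR^{-2}\|V\|_{k-1}^2 .
$$

*Proof* (i) Take the inverse Fourier transform of $|\xi|^{-2k}$, cut off smoothly near $\xi=0$. It is smooth and rapidly decreasing away from $x=0$. Multiplying it by a cutoff equal to one near $x=0$ changes it by a Schwartz function. Call the result $e$. Then $\mathcal Le$ is the Dirac mass plus a function $e_1$ with the stated properties.

(ii) We use the standard localization identity

$$
\chi_R^2\mathcal L+\mathcal L\chi_R^2-2\chi_R\mathcal L\chi_R=[\chi_R,[\chi_R,\mathcal L]].
$$

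In Fourier variables, the double commutator integrates $\mathcal F\chi_R(a)\mathcal F\chi_R(b)$ against the second difference of $|\xi|^{2k}$ with steps $a$ and $b$. That difference is at most

$$
C|a||b|\{(1+|a|)(1+|b|)\}^{3k}(1+|\xi|)^{k-1}(1+|\xi+a+b|)^{k-1}.
$$

Since $\int|\mathcal F\chi_R(a)||a|(1+|a|)^{3k}da\le C/R$, the Cauchy–Schwarz inequality in $\xi$ proves the claim. □

The next lemma is the main step. Its exponent $1+1/(2k)$ exceeds one, which is what permits iteration.

**Lemma 2** *Let $H:\mathbb R\to[0,\infty)^d$ be continuous and supported in $[-8,8]$, with $a=\int|H|\le1$. Let $m_1,\dots,m_d$ be nonnegative measures on $(-4,4)$ with mass at most $Q$ and $\int H_j\,dm_j=0$. Let the entries of the function $v$ and the eigenvalues of the constant symmetric matrix $A$ lie in $[1/Q,Q]$. Suppose that, for some $0<\varrho\le1$ and all $\psi\in C_c^\infty((-4,4);\mathbb R^d)$,*

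$$
\Big|\int\psi^{\mathrm T}(dm-v\,dx)-\int H^{\mathrm T}A\mathcal L\psi\Big|\le\varrho\|\psi\|_{k+1}. \tag{9}
$$

*Then, with $C$ depending only on $(r,d,Q)$,*

$$
\|H\|_{C^\gamma[-1,1]}\le C,\qquad \int_{-1}^1|H|\le C\{a^{1+1/(2k)}+\varrho^{\vartheta}\}.
$$

*Proof* We may assume $a>0$. Let $V=\chi_1H$, where $\chi_1=1$ on $[-2,2]$ and is supported in $(-3,3)$. Let $\chi_2=1$ on $[-7/2,7/2]$ and be supported in $(-4,4)$.

By (9), $\chi_2\mathcal LH$ is a measure of mass at most $C$ plus a distribution of $H^{-k-1}$ norm at most $C\varrho$. Lemma 1(i) therefore gives $V=V_1+V_2$, where

$$
|\mathcal FV_1(\xi)|\le C(1+|\xi|)^{-2k},\qquad \|V_2\|_{k-1}\le C\varrho.
$$

Use this decomposition for $|\xi|>a^{-1/(2k)}$, and use $|\mathcal FV|\le a$ elsewhere. We obtain

$$
S^2:=\|V\|_{k-1}^2\le C\{a^{1+1/(2k)}+\varrho^2\}. \tag{10}
$$

In particular $\|V\|_{C^\gamma}\le CS$, which proves the first assertion.

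Let $\chi=1$ on $[-5/4,5/4]$ and be supported in $(-3/2,3/2)$. Let $\Pi$ be convolution with a smooth even probability density rescaled to $[-\tau,\tau]$, where $\tau=\varrho^{1/3}/4$. We apply (9) to the nonnegative function $\psi=\Pi(\chi^2\Pi V)$, which is supported in $(-7/4,7/4)$. There are four terms to bound.

First, $\Pi\chi^2=1$ on $[-1,1]$, so $\int\psi^{\mathrm T}v\ge Q^{-1}\int_{-1}^1|H|$.

Second, $\|\psi-\chi^2H\|_\infty\le C\tau^\gamma S$. Since $H_j$ vanishes on the support of $m_j$, this gives $\int\psi^{\mathrm T}dm\le C\tau^\gamma S$.

Third, $\|\psi\|_{k+1}\le C\tau^{-2}S$.

Fourth, the supports of $H-V$ and $\psi$ are at least $1/4$ apart, and both functions have $L^1$ norm at most $a$. Hence, by Lemma 1(ii),

$$
\int H^{\mathrm T}A\mathcal L\psi\ge\langle A\mathcal L\Pi V,\chi^2\Pi V\rangle-Ca^2\ge-C(S^2+a^2).
$$

Substitution in (9) yields

$$
\int_{-1}^1|H|\le C(S^2+a^2+\tau^\gamma S+\varrho\tau^{-2}S)\le C(S^2+a^2+\varrho^{2\gamma/3}).
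$$

Now use (10). □

**Lemma 3** *For a given realization of the noise, any two solutions of (4) have the same $B$.*

*Proof* Let $(B,H)$ and $(\bar B,\bar H)$ be solutions, and put $G=H-\bar H$ and $\nu=dB-d\bar B$. Then $c\nu=\mathcal LG$. As measures,

$$
G^{\mathrm T}\nu=-H^{\mathrm T}d\bar B-\bar H^{\mathrm T}dB\le0 .
$$

By Lemma 1(i), the $H^k$ norm of $G$ on a unit interval at $x$ is $O\{(1+|x|)^{1/4}\}$. Take $\chi$ from the preceding proof, and set $G_R=\chi_{3R}G$. Then $\|G_R\|_k^2=O(R^{3/2})$.

By approximation, we may test $\nu=c^{-1}\mathcal LG$ with $\chi_R^2G$. The contribution of $G-G_R$ is $O(R^{5/4}R^{1/4-2k})=o(1)$. Lemma 1(ii) gives

$$
0\ge\int\chi_R^2G^{\mathrm T}d\nu\ge\|c^{-1/2}|\partial|^k(\chi_RG)\|_0^2-O(R^{-1/2})-o(1).
$$

Thus $|\partial|^k(\chi_RG)\to0$ in $L^2$. For a test function $\psi$, the function $|\partial|^{-k}\mathcal D\psi$ belongs to $L^2$. Therefore $\int G^{\mathrm T}\mathcal D\psi=\lim_R\int\chi_RG^{\mathrm T}\mathcal D\psi=0$. Hence $\mathcal DG=0$, and $B=\bar B$. □

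The next lemma is stated abstractly, so that it also applies in Section 5. In it, $\beta$ and $\hat\beta$ have $d$ nondecreasing components on $I_1$, $\beta$ satisfies (C2), and $\Delta=\hat\beta-\beta$. The matrix function $c$ is continuously differentiable and positive definite on $\bar I_1$. The random function $H:\mathbb R\to[0,\infty)^d$ is continuous, is supported in a fixed compact set, and satisfies $\int_{I_1}H_j\,d\hat\beta_j=0$.

Fix a closed interval $I'\subset I_1$ containing $I$ in its interior. Define

$$
N(\psi)=\int\psi^{\mathrm T}c\Delta-\int H^{\mathrm T}\mathcal D\psi,\qquad \psi_{t,R}(s)=R^{-2}\psi\Big(\frac{s-t}R\Big),
$$

$$
\varrho(t,R)=\sup\{|N(\psi_{t,R})|:\ \psi\in C_c^\infty(-5,5),\ \|\psi\|_{r+1}\le1\}.
$$

**Lemma 4** *Suppose the following.*

(a) *$\Delta\to_p0$ uniformly on compact subsets of $I_1$, and $\|H\|_\infty=o_p(h)$. If $r$ is an integer, $\|H\|_\infty=o_p(1)$ suffices.*

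(b) *With probability tending to one, for all $t\in I'$ and all $R$ between $h$ and a small constant,*

$$
\varrho(t,R)\le T_{t,R}(h/R)^{r+3/2}+h/R,
$$

*where $\|T_{t,R}\|_{L^q}\le C\sqrt q$ for $2\le q\le\log n$.*

*Then the conclusion of Theorem 1(i) holds. Suppose also that, for a sequence $t_n\to t$ in $I$,*

(c) *$N(\psi_{t_n,h})$ converges in law to a centered normal variable with variance $\sigma^2\int\psi^{\mathrm T}c(t)|\partial|^{2r}\psi$, for every test function $\psi$.*

*Then the conclusions of Theorem 2 hold for this sequence.*

*Proof* **Step 1: iteration over scales.** Put $R_i=8^{-i}R_0$ and $H_{t,R}(x)=R^{-2k}H(t+Rx)$. We claim that there are constants $R_0$, $\varrho_*$ and $C$ for which the following holds with probability tending to one. For all $t\in I'$ and $l\ge1$, if

$$
\sum_{i=1}^l\varrho(t,R_i)^\vartheta\le\varrho_*, \tag{11}
$$

then, with $R=R_l$,

$$
\|H_{t,R}\|_{C^\gamma[-1,1]}\le C,\qquad |\hat\beta(t+R)-\hat\beta(t-R)|\le CR. \tag{12}
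$$

Let $a_0=R_0^{-2k-1}\int|H|$, and let $a_i=\int_{-1}^1|H_{t,R_i}|$ for $i\ge1$. Suppose inductively that $\sum_{i<l}a_i\le a_*$, a small constant. Put $R=R_l$, and let $m$ be the measure with distribution function $x\mapsto\hat\beta(t+Rx)/R$. Rescaling the definition of $N$ and replacing $\psi$ by $-\psi'$ gives, for $\psi\in C_c^\infty(-5,5)$,

$$
\begin{aligned}
&\int\psi^{\mathrm T}c(t+Rx)\{dm-\beta'(t+Rx)\,dx\}+\int\psi^{\mathrm T}(c'\Delta)(t+Rx)\,dx\\
&\qquad=\int H_{t,R}^{\mathrm T}\mathcal L\psi+O\{\varrho(t,R)\|\psi\|_{k+1}\}.
\end{aligned}
$$

Let $\chi_0=1$ on $[-6,6]$ and be supported in $[-8,8]$. Then $\int|\chi_0H_{t,R}|\le8^{2k+1}a_{l-1}$. On $(-5,5)$, the function $\mathcal L\{(1-\chi_0)H_{t,R}\}$ is bounded by

$$
C\int_{|x|\ge6}|H_{t,R}(x)|\,|x|^{-2k-1}dx\le C\sum_{i<l}a_i\le Ca_* .
$$

Multiply the equation by $A=c(t)^{-1}$. Absorb this small function and the term $c'\Delta$ into $\beta'(t+Rx)$, obtaining a function $v$. By (a), and for small $a_*$, the entries of $v$ are bounded above and away from zero.

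Now $Ac(t+Rx)$ differs from the identity by $O(R)$. Test with the vector of ones times a cutoff equal to one on $[-4,4]$. This shows that $m$ has mass at most $C$ on $(-4,4)$. For $\psi$ supported there, replacing $Ac(t+Rx)$ by the identity therefore costs at most $CR\|\psi\|_{k+1}$.

Lemma 2 applies to $\chi_0H_{t,R}$. It gives (12), and for small $a_*$ it gives

$$
a_l\le\tfrac12a_{l-1}+C\{\varrho(t,R_l)^\vartheta+R_l^\vartheta\}.
$$

Summing these inequalities, we get $\sum_{i\le l}a_i\le2a_0+C(\varrho_*+R_0^\vartheta)$. Choose $\varrho_*$ and $R_0$ so that the second term is at most $a_*/2$. Since $a_0=o_p(1)$, the induction closes.

**Step 2: from $H$ to $\Delta$.** Let $t\in I$, and let $R$ be small. Suppose that $|H_{t,R}(x)|\le K(1+|x|)^{1/4}$ whenever $t+Rx\in I'$, and that $|\hat\beta(t+R)-\hat\beta(t-R)|\le KR$.

In the definition of $N(\psi_{t,R})$, take $\psi$ to be a smooth probability density on $[-1,1]$ times a coordinate vector. The oscillation of $\Delta/R$ on $[t-R,t+R]$ is at most $K+C$. The kernel bound for $\mathcal D$ then gives

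$$
|\Delta(t)|/R\le C\{1+K+\varrho(t,R)+\|H\|_\infty/R\}. \tag{13}
$$

The last term comes from outside $I'$ and is absent for integer $r$.

**Step 3: the uniform rate.** Take a grid in $I'$ with mesh at most $h$ and $O(1/h)$ points, including the endpoints of $I$. By (b) with $q=\log n$, all the $T_{t,R_i}$ with $t$ on the grid and $R_i\ge h$ are at most $C\sqrt{\log n}$, with probability tending to one.

Let $R$ be the smallest $R_l$ exceeding $C_1h(\log n)^{1/(2r+3)}$. For large $C_1$, (11) holds at every grid point. Thus $|H|\le CR^{2k}$ on $I'$, and (13) gives $|\Delta|\le CR$ at the grid points in $I$. Monotonicity extends this bound to all of $I$.

**Step 4: tightness at scale $h$.** Put $T^*(t)=\sup_{R_i\ge h}T_{t,R_i}(h/R_i)^{r+1/2}$. Its moment of order $16k$ is bounded. By (b), (11) holds once $R_l\ge C\{1+T^*(t)\}h$.

By Markov's inequality and a union bound, outside an event of probability $O(K^{-16k})$,

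$$
1+T^*(t_n+hx)\le K(1+|x|)^{1/(8k)}\quad\text{for all integers }x\text{ with }t_n+hx\in I'.
$$

Define $H_n=H_{t_n,h}$ and $B_n(x)=\{\hat\beta(t_n+hx)-\beta(t_n)\}/h$. Apply (12) at each of these points, with $R$ of order $Kh(1+|x|)^{1/(8k)}$. It follows that

$$
|H_n(x)|+|B_n(x+1)-B_n(x)|\le K_n(1+|x|)^{1/4}\quad\text{whenever }t_n+hx\in I',
$$

where $K_n=O_p(1)$. The Hölder norms of $H_n$ on compact sets are also $O_p(1)$. By (13), $B_n(0)=O_p(1)$. Hence $(B_n,H_n)$ is tight in $L^1_{\rm loc}\times C_{\rm loc}$.

**Step 5: the limit.** Pass to a subsequence along which $(B_n,H_n,K_n)$ converges in law, jointly with $N(\psi_{t_n,h})$ for a countable dense family of test functions. Use a Skorokhod representation. By (c) and linearity, the limiting noise has the law of $\sigma c(t)^{1/2}|\partial|^rW$.

The growth bound and (a) allow passage to the limit in $\int H_n^{\mathrm T}\mathcal D\psi$. Locally uniform convergence of $H_n$ and vague convergence of $dB_n$ preserve the relation $\int H_j\,dB_j=0$. Thus the limit solves (4), which proves existence.

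Couple any two subsequential limits so that they share the noise and are conditionally independent given it. By Lemma 3, their $B$ components coincide. As in Yamada and Watanabe (1971), $B$ is therefore a measurable function of the noise, and the whole sequence $B_n$ converges in law.

Uniqueness and translation invariance show that $B(x)-vx$ is stationary. A monotone process has at most countably many fixed discontinuities, so $B$ has none. Hence $B_n(0)\to_dB(0)$.

Replace $(B(x),H(x))$ by $(-B(-x),H(-x))$, and take the right-continuous version. This gives a solution for a noise with the same law, so $B(0)$ is symmetric.

If $c$ is diagonal, (4) separates into independent scalar problems. Rescale $x$ by $L=\{\sigma^2/(c_{jj}v_j^2)\}^{1/(2r+3)}$ and $B_j$ by $v_jL$. This reduces the $j$th problem to $c=v=\sigma=1$, and proves Theorem 2(iii).

**Step 6: absence of atoms.** Now let $(B,H)$ denote a solution of (4). The function $H$ is unique as well. Indeed, the difference $G$ of two choices satisfies $\mathcal LG=0$, so its Fourier transform is supported at zero, and the growth bound makes it constant.

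For a nonzero cutoff $\chi$ supported in $(1/2,1)$ or in $(-1,-1/2)$, differentiating (4) gives

$$
\int\chi(x/R)\,dB_j=v_jR\int\chi+o_p(1),\qquad R\to\infty .
$$

Thus $B_j(x)\to\pm\infty$ as $x\to\pm\infty$, almost surely. In particular, $H_j$ has minimum zero, so the constant vanishes. It follows that $H$ is stationary.

Let $\nabla_\tau^l$ be the difference operator of integer order $l>2k$ and step $\tau$. Apply it to the identity in Lemma 1(i), using

$$
\mathcal LH=c(dB-v\,dx)-\sigma c^{1/2}\partial|\partial|^rW.
$$

The Fourier bound on $e$ gives $\|\nabla_\tau^le\|_\infty=O(\tau^{2k-1})$. The noise term is centered normal with variance comparable to

$$
\int|\exp(\mathrm i\tau\xi)-1|^{2l}\,|\mathcal Fe(\xi)|^2|\xi|^{2k}d\xi\asymp\tau^{2k-1}.
$$

So $\nabla_\tau^lH_j(0)$ is a normal variable with standard deviation of order $\tau^{k-1/2}$, plus $O_p(\tau^{2k-1})$. Hence $P\{\nabla_\tau^lH_j(0)=0\}\to0$ as $\tau\to0$.

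On the other hand, stationarity and continuity of translation in $L^1$ give

$$
P\{H_j(0)=H_j(\tau)=\dots=H_j(l\tau)=0\}\to P\{H_j(0)=0\}.
$$

The last probability is therefore zero. The zero set of $H_j$ is then Lebesgue null, so $dB_j$ is singular. Thus $B_j(x)-v_jx$ has derivative $-v_j\ne0$ almost everywhere, and all its level sets are null. By stationarity and Fubini's theorem, $B_j(0)$ has no atoms. □

**Lemma 5** *Under (C1)–(C5), there is a function $H$ for which the first $d$ components of $\hat\beta$ satisfy all the assumptions of Lemma 4, for every sequence $t_n\to t$ in $I$.*

*Proof* Since $r>1/2$, we can choose $\kappa$ with

$$
\max\Big(\frac13,\frac{2r+1}{4r+6}\Big)<\kappa<\frac{2r+1}{4r+4}. \tag{14}
$$

Then $\delta_n=n^{-\kappa}$ satisfies $\delta_n^{3/2}=o(n^{-1/2})$ and $\delta_n=o(h^{r+1/2})$.

**The empirical process.** For $\theta=(f,b)\in\Theta$, put

$$
F_\theta=(\mu_\theta-Y)f'(\langle b,X\rangle),\qquad T(\phi)=\sup_{\theta\in\Theta}|\mathbb G_n(F_\theta\langle\phi,X\rangle)|.
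$$

Use the weighted uniform distance from the proof of Proposition 1 for both $f$ and $f'$, and the $L^2$ distance for $b$. In this metric $\Theta$ has entropy $O(1/\eta)$. The map $\theta\mapsto F_\theta$ is Lipschitz, with a random constant having all moments. The bracketing maximal inequality (van der Vaart 1998, Lemma 19.34 and Corollary 19.35) gives $ET(\phi)\le C\|\phi\|_X$.

The class has envelope $F^*=C(1+|\varepsilon|+\|X\|_0)|\langle\phi,X\rangle|$, and $\|F^*\|_{L^q}\le Cq^2\|\phi\|_X$. The moment inequality of Giné et al. (2000, Proposition 3.1) gives

$$
\|T(\phi)\|_{L^q}\le C\{ET(\phi)+\sqrt q\,\|F^*\|_{L^2}+qn^{-1/2}\|\max_iF_i^*\|_{L^q}\}.
$$

Consequently,

$$
\|T(\phi)\|_{L^q}\le C\sqrt q\,\|\phi\|_X,\qquad 2\le q\le\log n. \tag{15}
$$

By Proposition 1 and the moment bounds, $F_{\hat\theta}\to-\varepsilon g'(U)$ in $L^4(P)$, in probability. Applying the bracketing inequality to shrinking neighborhoods gives, for deterministic $\phi_n$ with bounded $\|\phi_n\|_X$,

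$$
\mathbb G_n(F_{\hat\theta}\langle\phi_n,X\rangle)=-\mathbb G_n\{\varepsilon g'(U)\langle\phi_n,X\rangle\}+o_p(1). \tag{16}
$$

**The optimality conditions.** Let $S(t)=P_n\{F_{\hat\theta}X(t)\}$. This is a positive multiple of the gradient of (3) in $b$. For $j\le d$, define

$$
\tilde H_j(s)=\int_s^1S_j-\min_{s'\in[0,1]}\int_{s'}^1S_j,\qquad H=\zeta\tilde H.
$$

The admissible $b_j$ are, almost everywhere, the functions $-M+m([0,\cdot])$, where $m$ is a nonnegative measure of mass $2M$ on $[0,1]$. By first-order optimality, the measure representing $\tilde b_j$ minimizes $\int\tilde H_j\,dm$. Hence $\tilde H_j$ vanishes on its support, as required.

We have $\|P(F_{\hat\theta}X)\|_0=O_p(\delta_n)$. Summing the squares of (15) over an orthonormal basis of $L^2$ gives $\|\mathbb G_n(F_{\hat\theta}X)\|_0=O_p(1)$. Therefore $\|\tilde H\|_\infty=O_p(\delta_n)=o_p(h)$. Monotonicity turns $L^2$ consistency into locally uniform consistency on $I_1$. This proves (a).

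**The expansion of $N$.** Let $\psi\in C_c^\infty(I_1)$ and $\phi=\zeta|\partial|^{2r}\psi$. Integration by parts gives

$$
\int H^{\mathrm T}\mathcal D\psi=\langle S,\phi\rangle-\int\zeta'\tilde H^{\mathrm T}|\partial|^{2r}\psi=\langle S,\phi\rangle+O_p(\delta_n)\int|\psi|,
$$

because $\zeta'$ vanishes near $\bar I_1$. Write $D=\langle\hat\beta-\beta,X\rangle$, using all $p$ components. By (8),

$$
(\mu_{\hat\theta}-\mu)\,\hat g'(U+D)=w(U)\hat g'(U)+g'(U)^2D+O\{(|w(U)|+|w'(U)|+|D|)|D|\}.
$$

Multiply by $\langle\phi,X\rangle$ and integrate over a new observation. The first term is controlled by the second inequality in (C4), and the second term by the first. For the remainder, use Proposition 1 and Hölder's inequality with exponents $(2,4,4)$. Since $\|\phi\|_X\le C\|\psi\|_r$, we obtain

$$
N(\psi)=-n^{-1/2}\mathbb G_n(F_{\hat\theta}\langle\phi,X\rangle)+O_p(\delta_n)\Big(\|\psi\|_{r-1}+\int|\psi|\Big)+O_p(\delta_n^{3/2})\|\psi\|_r . \tag{17}
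$$

The $O_p$ bounds are uniform in $\psi$.

For $\psi$ supported in a fixed compact set and $R\le1$, scaling gives

$$
\|\psi_{t,R}\|_r\le CR^{-r-3/2}\|\psi\|_r,\qquad \|\psi_{t,R}\|_{r-1}+\int|\psi_{t,R}|\le CR^{-r-1/2}\|\psi\|_r .
$$

The second bound uses $r>1/2$. By (14), the remainders in (17) at $\psi_{t,R}$ are $o_p(1)(h/R)\|\psi\|_r$, uniformly in $t$ and $R\ge h$.

To treat the leading term, expand $\psi\in C_c^\infty(-5,5)$ in a Fourier series on $[-6,6]$. Multiply by a cutoff equal to one on $[-5,5]$. This writes $\psi=\sum_{l\ge1}z_l\psi^l$, with fixed smooth functions $\psi^l$ supported in $[-6,6]$, such that

$$
\|\psi^l\|_r\le C,\qquad \sum_ll^2z_l^2\le C\|\psi\|_{r+1}^2.
$$

By the Cauchy–Schwarz inequality, the bound in (b) holds with

$$
T_{t,R}=CR^{r+3/2}\Big\{\sum_ll^{-2}\,T(\zeta|\partial|^{2r}\psi^l_{t,R})^2\Big\}^{1/2}.
$$

Its moments are bounded by (15) and Minkowski's inequality.

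Finally, put $\phi_n=n^{-1/2}\zeta|\partial|^{2r}\psi_{t_n,h}$, so that $\|\phi_n\|_X$ is bounded. By (16) and (17),

$$
N(\psi_{t_n,h})=\mathbb G_n\{\varepsilon g'(U)\langle\phi_n,X\rangle\}+o_p(1).
$$

Condition (C4) with $b=\phi_n$ shows that the variance of a summand tends to $\sigma^2\int\psi^{\mathrm T}c(t)|\partial|^{2r}\psi$. The fourth moments are bounded, so Lyapunov's theorem gives (c). □

*Proof of Theorem 1* Part (i) follows from Lemmas 4 and 5.

For (ii), choose $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$ and with vanishing moments up to order $\lceil r\rceil$. Let $u_j=a'R\,\psi\{(\cdot-t)/R\}$. For small $a'$ and $R$ this perturbation is admissible, and

$$
\|u\|_X\le C\|u\|_{-r}\le Ca'R^{r+3/2}.
$$

After normalization, the slope has changed at $t$ by $a'R\{1+o(1)\}$. Since $g$ is Lipschitz, the Kullback–Leibler divergence from the unperturbed sample is at most $Ca'^2nR^{2r+3}$.

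For the pointwise bound, take $R=h$ and use Le Cam's two-point inequality. For the uniform bound, take $R=(\log n/n)^{1/(2r+3)}$, and use Fano's inequality for a family of order $1/R$ disjointly supported perturbations (Tsybakov 2009, Chap. 2). In both cases a small enough $a'$ gives the claim. □

*Proof of Theorem 2* This follows from Lemmas 4 and 5. □

*Proof of Theorem 3* By Theorem 2 and compactness of $I$, both $P\{\hat\beta_j(t)>\beta_j(t)\}$ and $P\{\hat\beta_j(t)<\beta_j(t)\}$ tend to $1/2$, uniformly in $t\in I$. Independence of the batches gives (i).

For (ii), let $h'=\lfloor n/J\rfloor^{-1/(2r+3)}$. Theorem 2 also gives $K$ such that, for large $n$ and all $t\in I$, a batch error exceeds $Kh'$ in absolute value with probability at most $0.01$. Each sign of the error has probability at least $0.49$. By Hoeffding's inequality, the relations

$$
\beta_j(t)-Kh'\le Q_j^-(t)\le\beta_j(t)\le Q_j^+(t)\le\beta_j(t)+Kh'
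$$

fail with probability at most $4\exp\{-2(0.24)^2J\}\le4n^{-1.15}$. Take a union bound over the $n+1$ grid points. Monotonicity of $\beta_j$ gives coverage between them, and the width is at most $2Kh'+C/n$. □

*Proof of Corollary 1* Take small intervals around $x_0$, and apply Lemma 4 with

$$
r=k-1,\quad d=c=1,\quad \beta=(-1)^kf_0^{(k-1)},\quad \hat\beta=(-1)^k\tilde f^{(k-1)},\quad H=\zeta\tilde H.
$$

Here $\tilde H$ is given by (6), and $\zeta$ is a cutoff supported near $x_0$.

Consistency and convexity, applied to successive derivatives, give $\hat\beta\to\beta$ uniformly near $x_0$. Hence every fixed subinterval there eventually contains a knot. By consistency and the Glivenko–Cantelli theorem, $\tilde H$ is locally within $o(1)$ of a polynomial of degree at most $k-1$. It has zeros in $k$ fixed separated subintervals, so it tends to zero uniformly near $x_0$. This proves (a).

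Integration by parts gives $N(\psi)=-n^{-1/2}\mathbb G_n\psi^{(k-1)}$. The functions $\psi^l$ in the proof of Lemma 5 have uniformly bounded derivatives of order $r=k-1$. Bernstein's inequality therefore gives

$$
\big\|\mathbb G_n(\psi^l_{t,R})^{(k-1)}\big\|_{L^q}\le CR^{-r-3/2}\{\sqrt q+q(nR)^{-1/2}\}.
$$

The same Fourier expansion proves (b). Lindeberg's theorem gives (c) at $x_0$, with $\sigma^2=f_0(x_0)$. The limit law follows, since $\mathbb Z_{k-1}$ is symmetric.

By Step 6 of Lemma 4, $B(x)\to\pm\infty$ as $x\to\pm\infty$. For large $K$, therefore, $B_n$ increases on both $(0,K]$ and $(-K,0)$ with limiting probability arbitrarily close to one. It increases only at knots, which proves the gap bound. □
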